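\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\id}{\,\mathrm{d}}
\newcommand{\edet}{e^{\mathrm{det}}}
\newcommand{\eran}{e^{\mathrm{ran}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\df}{def}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
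\newtheorem{remark}{Remark}[section]

\title{Distributional Computational Graphs: Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributional computational graph is a program whose inputs are independent random variables. We determine how accurately its output law can be computed in the Wasserstein-1 distance, when the graph is stable and has $N$ vertices, and each of its Lipschitz gates takes at most $d\ge2$ arguments and may be evaluated $M$ times.

The best deterministic method has worst-case error of order $\min\{1,NM^{-1/d}\}$, so it never improves on the Monte Carlo rate $M^{-1/2}$. On trees, and on graphs of width $d$, the best randomized method has error of order $M^{-1/2}\min\{1,N^{1/4}M^{-1/(2d)}\}$, and this is attained in nearly linear time. On arbitrary graphs the factor $N^{1/4}$ becomes $N^{1/2-o(1)}$. The lower bounds for width $d$ also hold for every method of representing and compressing the intermediate distributions in $M$ bits.
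\end{abstract}

\noindent\textbf{Keywords:} Wasserstein distances, uncertainty propagation, information-based complexity.\par
\noindent\textbf{MSC (2020):} Primary 65C05, 65Y20; Secondary 60K37, 68Q17

\section{Introduction}
When the inputs of a program are uncertain, its result is a probability distribution. The program can be drawn as a directed acyclic graph in which the sources hold independent random variables and every other vertex applies a function to its predecessors. Hallqvist Elias, Selby and Stanley-Marbell~\cite{ESS} call this object a distributional computational graph (DCG). Markov chains, discretized stochastic differential equations and systems of coupled simulation codes all have this form.

There are two standard ways to compute the output law. The first is Monte Carlo: run the program $M$ times and return the empirical measure. For a bounded output the Wasserstein-1 error is at most of order $M^{-1/2}$, however large the graph is.

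The second is to push a discrete approximation of the law through the graph, compressing it after each operation to keep the number of atoms under control. This deterministic approach underlies recursive quantization~\cite{PS}, certified uncertainty propagation for dynamical systems~\cite{FAML}, and processors that compute directly on distributions~\cite{Laplace,Bilgin}. The main theorem of~\cite{ESS} bounds its error on a general graph by a sum over directed paths. That bound grows with the graph, and its authors suggest that there is an inherent trade-off between accuracy and the number of operations. They also raise the possibility that other representations and compression schemes would do better.

An upper bound for one algorithm cannot settle either point. For a single Lipschitz function of $d$ variables, Bakhvalov~\cite{Bakhvalov,Novak} showed that $M$ evaluations determine the integral up to $M^{-1/d}$ deterministically and up to $M^{-1/2-1/d}$ with randomization. Lower bounds are also known for quantiles~\cite{GuRey} and for diffusions with unknown coefficients~\cite{PR,MRY}. For Markov chains, sorted particle methods beat Monte Carlo at a fixed horizon~\cite{LLT,GC,DDPZ}; in particular, \cite{LLT} obtains variance $O(M^{-3/2})$ for certain scalar chains. Summing such variances over $N$ steps costs a factor $N^{1/2}$ in the error, unless the chain contracts. Randomized compression is also used in linear algebra and in quantum simulation~\cite{LW,RPTH}. We know of no earlier result that identifies the best possible dependence on the size of the graph. That dependence decides whether propagation is preferable to Monte Carlo, and it is the subject of this article.

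We make three contributions:
\begin{enumerate}
\item We find the minimax error of deterministic methods up to constants. It is linear in the size of the graph, so the trade-off suggested in~\cite{ESS} is real.
\item We find the minimax error of randomized methods, up to constants, on trees and on graphs of bounded width. It grows like the fourth root of the size. The optimal algorithm takes the coarse scales of the output from a randomized propagation and the fine scales from Monte Carlo.
\item We show that on arbitrary graphs the fourth root becomes a square root, up to a subpolynomial factor. Reusing intermediate values therefore makes the problem strictly harder.
\end{enumerate}

The sections are arranged as follows:
\begin{enumerate}
\item Section~\ref{s.def} fixes the notation and the model of computation, and gives two examples.
\item Section~\ref{s.upper} describes the algorithms and bounds their errors.
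\item Sections~\ref{s.width} and~\ref{s.general} prove the lower bounds.
\item Section~\ref{s.disc} comments on the assumptions and lists open questions.
\end{enumerate}

\subsection{Main result}
Write $I=[0,1]$. Let $G$ be a directed acyclic graph with vertices $1,\dots,\Delta$, numbered so that every edge points to the larger vertex, and suppose that only $\Delta$ has no outgoing edge. The \emph{sources}, which have no incoming edge, carry independent $I$-valued random variables $X_s\sim\mu_s$. Every other vertex $v$ is a \emph{gate}. It has a set $\inn(v)$ of predecessors and computes $X_v=f_v(X_{\inn(v)})$, where $f_v:I^{\inn(v)}\to I$. We want the law $\mu_\Delta$ of $X_\Delta$.

For $x\in I^k$, let $K_k(x)$ be the law of the output when the first $k$ vertices are overwritten by $x$ and the others are evaluated as usual. We call the DCG \emph{$L$-stable} if
\begin{equation}\label{e.stable}
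\|f_v\|_\Lip\le L,\qquad W_1(K_k(x),K_k(y))\le L\|x-y\|_1
\end{equation}
for all $v,k,x,y$. The second inequality bounds the condition number of the problem. It holds whenever the path sums of~\cite{ESS}, namely $\sum_{\gamma:u\to\Delta}\prod_{(u',v)\in\gamma}\|f_v\|_\Lip$, are at most $L$ for every vertex $u$. Section~\ref{s.examples} shows that it is much weaker than this.

Fix an integer $d\ge2$ and a number $L\ge2$. Among the $L$-stable DCGs with at most $N$ vertices and with $\#\inn(v)\le d$ for all $v$, consider the classes
\[
\CT_d(N)\subset\CW_d(N)\subset\CG_d(N).
\]
The class $\CT_d(N)$ consists of the trees, in which every value is used once. The class $\CW_d(N)$ consists of the graphs of width at most $d$, in which no joint law of more than $d$ variables is ever needed (Definition~\ref{d.width}). The class $\CG_d(N)$ has no further restriction.

An algorithm knows $G$ and the source laws, and may evaluate each gate at $M$ adaptively chosen points. Let $\edet(\mathcal C,M)$ be the smallest worst-case $W_1$ error of a deterministic algorithm on a class $\mathcal C$. Let $\eran(\mathcal C,M)$ be the smallest worst-case expected $W_1$ error of a randomized one.

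\begin{theorem}\label{t.main}
There is an $N_0=N_0(d)$ such that the following hold for all $N\ge N_0$ and $M\ge1$, with constants that do not depend on $N$ or $M$.
\begin{enumerate}
\item[(i)] If $\mathcal C$ is any of $\CT_d(N)$, $\CW_d(N)$, $\CG_d(N)$, then
\[
\edet(\mathcal C,M)\asymp\min\Big\{1,\frac{N}{M^{1/d}}\Big\}.
\]
\item[(ii)] If $\mathcal C$ is $\CT_d(N)$ or $\CW_d(N)$, then
\[
\eran(\mathcal C,M)\asymp\frac1{\sqrt M}\min\Big\{1,\frac{\sqrt N}{M^{1/d}}\Big\}^{1/2}.
\]
This error is attained with $O(NM\log(2M))$ operations.
\item[(iii)] For every $\varepsilon>0$,
\[
\frac{c(\varepsilon)N^{-\varepsilon}}{\sqrt M}\min\Big\{1,\frac{N}{M^{1/d}}\Big\}^{1/2}
\le\eran(\CG_d(N),M)\le
\frac{c'}{\sqrt M}\min\Big\{1,\frac{N}{M^{1/d}}\Big\}^{1/2}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
With $M$ evaluations a gate is resolved at scale $h=M^{-1/d}$. Along the graph these local errors add up to a blur, which is $\sqrt N h$ in (ii) and $Nh$ in (iii). As long as the blur is below $1$, both results read
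\[
\text{optimal error}\ \approx\ \text{Monte Carlo error}\times\sqrt{\text{blur}}.
\]
For binary gates we obtain the following comparison.
\begin{center}
\begin{tabular}{lll}
\hline
Optimal method & Error & Better than Monte Carlo\\
\hline
deterministic & $NM^{-1/2}$ & never\\
randomized, trees & $N^{1/4}M^{-3/4}$ & exactly when $N\ll M$\\
randomized, all graphs & $N^{1/2-o(1)}M^{-3/4}$ & when $N\ll\sqrt M$\\
\hline
\end{tabular}
\end{center}
The three error formulas apply up to $N=\sqrt M$, $N=M$ and $N=\sqrt M$, respectively. In the last row, the gain for $N\ge\sqrt M$ is at most $M^{o(1)}$.
\end{remark}

One might hope to evade the lower bounds by reading the code of the gates and designing a better representation of the intermediate laws. Our second result rules this out.

\begin{theorem}\label{t.bits}
For $\mathcal C=\CW_d(N)$, the lower bounds in Theorem~\ref{t.main}(i) and (ii) remain true if each of the $M$ accesses to a gate may be either an evaluation or an arbitrary yes/no question about that gate.
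\end{theorem}

Consider a method that visits the vertices in order, knows the current gate completely, computes without limit, and carries $M$ bits forward from each vertex. Each bit of its new state answers one question about the current gate. Theorem~\ref{t.bits} therefore applies to it, whatever representation and compression rule it uses.

\section{Notation and Definitions}\label{s.def}
Lipschitz constants refer to the $\ell^1$-norm, and $\|\cdot\|$ is the Euclidean norm. Positive constants $c,c',\dots$ may change from line to line. Like the constants hidden in $O(\cdot)$ and $\asymp$, they depend only on $d$ and $L$ unless we indicate otherwise.

\subsection{Wasserstein distance and grids}
For a finite signed measure $\mu$ on $\BR$, let $F_\mu(x)=\mu(-\infty,x]$. For probability measures on $I$ we use the two classical formulas
\[
W_1(\mu,\nu)=\int_0^1|F_\mu-F_\nu|\id x=\sup_{\|g\|_\Lip\le1}\int g\id(\mu-\nu).
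\]
By the first, $M$ independent samples give expected error at most $1/(2\sqrt M)$.

Given an integer $m\ge1$, put $h=1/m$ and divide $I$ into $m$ intervals of length $h$. These intervals and their products are called \emph{cells}. The midpoints of the intervals form the grid $\Gamma_m$, and $[x]$ is the midpoint of the interval containing $x$. The \emph{staircase} $\mathsf r_m:\BR\to I$ equals $\gamma$ within distance $h/3$ of each $\gamma\in\Gamma_m$, is linear between these plateaus, and is constant beyond the outer ones. It is $3$-Lipschitz. For $z\in\Gamma_m^d$ define the bump
\[
\psi_z(x)=\min_{i\le d}\psi(x_i-z_i),\qquad \psi(t)=\min\{1,(2-4m|t|)_+\}.
\]
At each point at most one bump is nonzero. Any linear combination of bumps with coefficients in $[-1,1]$ is $4m$-Lipschitz.

\subsection{Distributional computational graphs}
A vertex $u\le k$ is \emph{live} at time $k$ if it has an edge to some $v>k$, or if $u=k=\Delta$. The law $K_k(x)$ depends only on the live coordinates of $x$.

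\begin{definition}\label{d.width}
Two vertices that are live at time $k$ lie in the same \emph{block} if they are connected, ignoring directions, in the subgraph induced by $\{1,\dots,k\}$. For a gate $k$, let $B_k$ be the union of the blocks at time $k-1$ that meet $\inn(k)$. The \emph{width} of $G$ is $\max_k\#B_k$.
\end{definition}

Different blocks hold independent variables. A source creates a new block. A gate $k$ replaces the blocks inside $B_k$ by the live part of $B_k\cup\{k\}$ and leaves the other blocks alone. In a tree all blocks are singletons, so $B_k=\inn(k)$.

For a $1$-Lipschitz function $g$ on $I$, set $u_k(x)=\int g\id K_k(x)$. By~\eqref{e.stable} each $u_k$ is $L$-Lipschitz. Moreover $u_0=\int g\id\mu_\Delta$, $u_\Delta(x)=g(x_\Delta)$, and
\begin{equation}\label{e.backward}
u_{k-1}(x)=\begin{cases}\int u_k(x,y)\id\mu_k(y)&\text{if $k$ is a source},\\ u_k\big(x,f_k(x_{\inn(k)})\big)&\text{if $k$ is a gate}.\end{cases}
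\end{equation}

\subsection{Algorithms}
On every input, a deterministic algorithm accesses each gate at most $M$ times and returns a probability measure on $I$. A randomized algorithm is a deterministic one chosen at random, independently of the gates. To bound $\eran$ from below it is therefore enough to bound the average error of all deterministic algorithms under one prior on the gates~\cite{Bakhvalov}. When counting operations, we charge one unit for evaluating a gate, for computing the mass of an interval under a source law, and for sampling a source conditioned on an interval.

The next lemma lets us ignore the value of $L$ in the lower bounds.

\begin{lemma}\label{l.normalize}
Let $p\ge1$ be an integer. Every $2^p$-stable DCG can be turned into a $2$-stable DCG with at most $p+2$ times as many vertices, whose output is $4^{-p}$ times the old output. The maximal in-degree, the width and the property of being a tree are preserved. Each old gate appears once, rescaled, and all other new gates are fixed functions.
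\end{lemma}
\begin{proof}
Replace each gate $f$ by $2^{-p}f$ followed by $p$ copies of $y\mapsto\min\{2y,1\}$. Append the terminal gate $y\mapsto4^{-p}y$. A vertex in one of these chains determines the value of the old vertex through a $2^p$-Lipschitz map. Hence the second inequality of~\eqref{e.stable} holds with constant $4^{-p}2^p2^p=1$. The width is unchanged, because every block before time $\Delta$ is contained in some later $B_k$.
\end{proof}

\subsection{Examples}\label{s.examples}
\subsubsection{The Euler--Maruyama scheme}
Let $a,b$ be $K$-Lipschitz on $I$ and let the $U_k$ be independent fair bits. For $k<n$, let $Y_{k+1}$ be the projection onto $I$ of
\[
Y_k+a(Y_k)/n+b(Y_k)(2U_k-1)/\sqrt n.
\]
With one gate per step, this is a binary tree. Two copies driven by the same bits satisfy
\[
\BE|Y_{k+1}-Y'_{k+1}|^2\le\big((1+K/n)^2+K^2/n\big)\BE|Y_k-Y_k'|^2.
\]
So the graph is $L$-stable with $L$ independent of $n$, although its path sums can be as large as $e^{c\sqrt n}$.

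\subsubsection{Order statistics}
A graph of binary minima and maxima computes a function that is $1$-Lipschitz, for the supremum norm, in any set of overwritten values. A sorting network that outputs one order statistic is therefore $1$-stable, however many paths it has.

\section{Upper Bounds}\label{s.upper}
We may assume that $M$ exceeds any given constant, since the error never exceeds $1$. Throughout this section $m=\lfloor(M/2)^{1/d}\rfloor$, $h=1/m$ and $M'=\lfloor M/2\rfloor$.

\subsection{Deterministic propagation}
\begin{lemma}\label{l.det-upper}
We have $\edet(\CG_d(N),M)\le LNh/2$.
\end{lemma}
\begin{proof}
Let $(\tilde X_k)$ be the graph in which each value is rounded to $\Gamma_m$ as soon as it is produced. Its law is determined by at most $m^d$ evaluations of each gate. By~\eqref{e.backward},
\[
|\BE u_k(\tilde X_1,\dots,\tilde X_k)-\BE u_{k-1}(\tilde X_1,\dots,\tilde X_{k-1})|\le Lh/2.
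\]
Sum over $k$ and take the supremum over $g$.
\end{proof}

\begin{remark}
The mean-splitting quantizer with $2^n$ atoms moves an $I$-valued variable by at most $2^{-n-1}$ on average~\cite{Bilgin,ESS}. On a binary tree it leads to $M=4^n$ evaluations per gate, and the same proof bounds its error by $LN/(2\sqrt M)$. By Theorem~\ref{t.main}(i), the method of~\cite{ESS} is thus optimal in order among deterministic methods on $\CT_2(N)$.
\end{remark}

\subsection{From test functions to distributions}
Both randomized algorithms first build a measure that is accurate for each fixed test function. Such a measure may still be poor at fine scales, and we repair those with Monte Carlo samples. Smoothing is used for a related purpose in~\cite{GNR}.

\begin{lemma}\label{l.splice}
Let $\mu$ be a probability measure on $I$ and let $\epsilon>0$. Let $\nu$ be a random finite signed measure on $I$, of total mass one, such that
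\begin{equation}\label{e.weak}
\BE\Big(\int g\id(\nu-\mu)\Big)^2\le\epsilon^2\quad\text{for every fixed $1$-Lipschitz $g$}.
\end{equation}
From $\nu$ and $M'$ independent samples of $\mu$ one can construct a probability measure $\hat\mu$ with
\[
\BE W_1(\hat\mu,\mu)\le2\epsilon^{1/2}(M')^{-1/4}.
\]
\end{lemma}
\begin{proof}
Let $\bar\mu$ be the empirical measure of the samples, and let $\kappa$ be the uniform law on $[-b,b]$, where $b=\epsilon\sqrt{M'}$. Define $\lambda=\bar\mu+\kappa*(\nu-\bar\mu)$. Then
\[
\lambda-\mu=\alpha+\alpha',\qquad \alpha=\kappa*(\nu-\mu),\quad \alpha'=(\delta_0-\kappa)*(\bar\mu-\mu).
\]
Write $\mathfrak F$ for the Fourier transform. Applying~\eqref{e.weak} to sines and cosines gives $\BE|\mathfrak F(\nu-\mu)(\theta)|^2\le2\theta^2\epsilon^2$. The measure $\alpha$ has compact support and mass zero, so Plancherel's theorem yields
\[
\BE\int F_\alpha^2\id x=\frac1{2\pi}\int|\mathfrak F\kappa(\theta)|^2\,\frac{\BE|\mathfrak F(\nu-\mu)(\theta)|^2}{\theta^2}\id\theta\le\frac{\epsilon^2}{b}.
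\]
The function $F_{\alpha'}$ is a centered average of $M'$ independent translates of $F_{\delta_0}-F_\kappa$, whose squared $L^2$-norm is $b/6$. Hence $\BE\int F_{\alpha'}^2\id x\le b/M'$. By Cauchy--Schwarz,
\[
\BE\int_0^1|F_\lambda-F_\mu|\id x\le\frac{\epsilon}{\sqrt b}+\sqrt{\frac b{M'}}=2\epsilon^{1/2}(M')^{-1/4}.
\]
Finally, rearrange $F_\lambda$ increasingly on $[0,1)$ and truncate its values to $I$. Since $F_\mu$ is increasing and $I$-valued, neither step increases the $L^1$-distance to $F_\mu$ (see~\cite{CFG}). The resulting distribution function defines $\hat\mu$.
\end{proof}

\subsection{Randomized compression}
Let $\pi$ be a probability measure on $I^B$, where $\#B\le d$. For each cell $\Omega$ with $\pi(\Omega)>0$, draw $n_\Omega=\lceil m^d\pi(\Omega)\rceil$ points from $\pi(\cdot\,|\,\Omega)$, all independently, and give each the weight $\pi(\Omega)/n_\Omega$. Call the resulting probability measure $\CR(\pi)$. This is ordinary stratified sampling. The measure $\CR(\pi)$ has mean $\pi$ and at most $2m^d\le M$ atoms, and
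\begin{equation}\label{e.strat}
\Var\int u\id\CR(\pi)\le\sum_\Omega\frac{\pi(\Omega)^2}{n_\Omega}\big(dh\|u\|_\Lip\big)^2\le d^2h^{d+2}\|u\|_\Lip^2.
\end{equation}

\begin{lemma}\label{l.width-upper}
We have $\eran(\CW_d(N),2M)\le cN^{1/4}M^{-1/2-1/(2d)}$, and this error is attained with $O(NM\log M)$ operations.
\end{lemma}
\begin{proof}
Visit the vertices in order and keep one probability measure for each block. A source $k$ starts its block with the measure $\mu_k$. At a gate $k$:
\begin{enumerate}
\item let $\pi$ be the product of the measures of the blocks inside $B_k$, and draw $\CR(\pi)$;
\item evaluate $f_k$ at each atom and append the result as coordinate $k$;
\item discard the coordinates that are no longer live.
\end{enumerate}
Let $\pi_k$ be the product of all block measures at time $k$, and put $\nu=\pi_\Delta$.

Fix a $1$-Lipschitz $g$ and let $S_k=\int u_k\id\pi_k$. Then $S_0=\int g\id\mu_\Delta$ and $S_\Delta=\int g\id\nu$. By~\eqref{e.backward}, $S_k=S_{k-1}$ at a source, while at a gate
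\[
S_k-S_{k-1}=\int\bar u\id(\CR(\pi)-\pi).
\]
Here $\bar u$ is $u_{k-1}$ integrated over the blocks outside $B_k$. It is $L$-Lipschitz and determined by the earlier steps. So $(S_k)$ is a martingale, and by~\eqref{e.strat} the measure $\nu$ satisfies~\eqref{e.weak} with $\epsilon=Ld\sqrt N h^{1+d/2}$. Now apply Lemma~\ref{l.splice}, using $M'$ runs of the graph.

The product $\pi$ is never formed. The mass of a cell is a product of block masses, and the conditional law in a cell is sampled block by block, using binary search. Each gate thus costs $O(M\log M)$ operations. So does the final rearrangement, because $F_\lambda$ is piecewise linear with $O(M)$ pieces.
\end{proof}

\subsection{General graphs}
Without a bound on the width we use a surrogate graph as a control variate, in the spirit of the approximating martingales of~\cite{HG}.

\begin{lemma}\label{l.gen-upper}
We have $\eran(\CG_d(N),M)\le cN^{1/2}M^{-1/2-1/(2d)}$.
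\end{lemma}
\begin{proof}
Fix $G$ and the source laws. By the Arzel\`a--Ascoli theorem, the set of $L$-stable gate families contains a finite subset that is $h$-dense in the supremum norm. Evaluate each gate at all grid points. Let $(\tilde f_v)$ be the first member of the finite set that matches these values to within $h$. Then $\|f_v-\tilde f_v\|_\infty\le(1+Ld)h$ for all $v$.

Let $\tilde K_k$ be the kernels of this surrogate, which are known without further evaluations. For a run $X$ of the true graph, put
\[
\Xi(X)=\sum_{k\text{ a gate}}\big(\tilde K_k(X_1,\dots,X_k)-\tilde K_{k-1}(X_1,\dots,X_{k-1})\big).
\]
The corresponding terms for the sources have mean zero by~\eqref{e.backward}. Adding them makes the sum telescope, so $\BE\,\Xi(X)=\mu_\Delta-\tilde K_0$. By~\eqref{e.backward} and the stability of the surrogate, $|\int g\id\Xi(X)|\le NL(1+Ld)h$ for every $1$-Lipschitz $g$. Hence, for independent runs $X^1,\dots,X^{M'}$, the measure
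\[
\nu=\tilde K_0+\frac1{M'}\sum_{i=1}^{M'}\Xi(X^i)
\]
satisfies~\eqref{e.weak} with $\epsilon=cNh/\sqrt{M'}$. Lemma~\ref{l.splice} does not require $\nu$ to be independent of the samples, so we apply it with the same runs.
\end{proof}

\section{Lower Bounds for Graphs of Bounded Width}\label{s.width}
We hide a small drift in a Markov chain. The drift is a product of two arrays of signs that are stored in different gates, so that neither gate alone says anything about it.

\subsection{Questions about two sign vectors}
Let $\sigma,\tau\in\{\pm1\}^J$. A \emph{protocol of length $T$} is a deterministic procedure that asks at most $T$ adaptive yes/no questions, each about $\sigma$ alone or about $\tau$ alone. Its transcript $\Pi$ takes at most $2^T$ values. The pairs that produce a given transcript form a product set $A\times B$.

Put $\df(A)=\log(2^J/\#A)$. Marton's inequality~\cite{Marton} states that the uniform laws on $A$ and on $\{\pm1\}^J$ have a coupling $(\sigma,\bar\sigma)$ with
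\begin{equation}\label{e.marton}
\BE\,\#\{j:\sigma_j\ne\bar\sigma_j\}\le\sqrt{J\df(A)/2}.
\end{equation}
Part (b) of the next lemma is a weighted second-moment relative of the anticoncentration estimates for the gap-Hamming problem~\cite{CR,Vidick}.

\begin{lemma}\label{l.protocol}
Consider a protocol of length $T$.
\begin{enumerate}
\item[(a)] There are pairs $(\sigma,\tau)$ and $(\sigma',\tau')$ with the same transcript such that each of the equalities $\sigma_j\tau_j=1$ and $\sigma'_j\tau'_j=-1$ fails for at most $\sqrt{JT}$ indices.
\item[(b)] Let $\sigma,\tau$ be independent and uniform. There are numbers $\beta_j\in[0,2]$ with $\sum_j\beta_j\le8J^{3/4}T^{1/4}$ such that, for all $a\in\BR^J$,
\[
\BE\Var\Big(\sum_ja_j\sigma_j\tau_j\,\Big|\,\Pi\Big)\ge\sum_ja_j^2(1-\beta_j).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The largest of the sets $A\times B$ has $\df(A)+\df(B)\le T$. Glue the couplings~\eqref{e.marton} for $A$ and $B$ along their uniform marginal. This gives $\sigma\in A$ and $\tau\in B$ that differ in at most $\sqrt{JT}$ places. For the second pair, do the same with $A$ and $-B$.

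(b) Given $\Pi$, the vectors $\sigma$ and $\tau$ are independent and uniform on $A$ and $B$. The mean of $\df(A)+\df(B)$ is the entropy of $\Pi$, which is at most $T$.

Fix $A$. Let $\Sigma_A$ be the covariance matrix of the uniform law on $A$, let $E_A$ be the positive part of $\Id-\Sigma_A$, and let $P$ be the orthogonal projection onto the range of $E_A$. Then $0\preceq\Id-E_A\preceq\Sigma_A$. Under the coupling~\eqref{e.marton}, the centered $L^2$-norms of $P\bar\sigma$ and $P\sigma$ are $\sqrt{\tr P}$ and $\sqrt{\tr P\Sigma_A}$. Both are at most $\sqrt J$, and they differ by at most $(\BE\|\sigma-\bar\sigma\|^2)^{1/2}$. Hence
\[
\tr E_A=\tr P-\tr P\Sigma_A\le2\sqrt J\,\big(\BE\|\sigma-\bar\sigma\|^2\big)^{1/2}\le4J^{3/4}\df(A)^{1/4}.
\]
The same holds for $B$. Let $D=\mathrm{diag}(a)$. Conditioning further on $\tau$, we get
\begin{align*}
\Var(\sigma^\top D\tau\,|\,\Pi)&\ge\tr(D\Sigma_AD\Sigma_B)\ge\tr\big(D(\Id-E_A)D(\Id-E_B)\big)\\
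&\ge\sum_ja_j^2\big(1-E_A(j,j)-E_B(j,j)\big),
\end{align*}
where the last step uses $\tr(DE_ADE_B)\ge0$. Take $\beta_j=\BE[E_A(j,j)+E_B(j,j)]$ and apply Jensen's inequality.
\end{proof}

\subsection{A chain with hidden drift}\label{s.chain}
Fix integers $m,n\ge1$ and a set $\CZ\subset\Gamma_m^d$, and put $h=1/m$. Fix a $2$-Lipschitz function $\vartheta:I\to[-h,h]$ that is constant within distance $h/4$ of each grid point. The signs $\sigma,\tau$ are indexed by pairs $(k,z)$ with $1\le k\le n$ and $z\in\CZ$, so $J=n\,\#\CZ$.

The graph starts with a source $Y_0$ and computes $Y_1,\dots,Y_n$ in $n$ rounds. Round $k$ begins with a fresh source $U$ and a \emph{noise gate}, specified later, which maps $(Y_{k-1},U)$ to a value $x$. Next come fresh sources $\xi=(\xi_1,\dots,\xi_{d-1})$, uniform on $\Gamma_m$. The round ends with a \emph{writing gate} and a \emph{reading gate}:
\begin{align*}
y&=\xi_1+\frac h4\sum_{z\in\CZ}\sigma_{k,z}\psi_z(x,\xi),\\
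Y_k&=\mathrm{cl}\Big(x+\vartheta(y)+2\,\mathrm{zig}(y)\sum_{z\in\CZ}\tau_{k,z}\psi_z(x,y,\xi_2,\dots,\xi_{d-1})\Big).
\end{align*}
Here $\mathrm{cl}$ is the projection onto $[h/2,1-h/2]$, and $\mathrm{zig}$ is the $h$-periodic $1$-Lipschitz function with $\mathrm{zig}(\gamma+t)=t$ for $\gamma\in\Gamma_m$ and $|t|\le h/4$. Both gates map into $I$ and have Lipschitz constant $O(1)$.

When $\xi$ lies on the grid we have $|y-\xi_1|\le h/4$. Replacing $\xi_1$ by $y$ then changes neither $\vartheta$ nor any bump, and so
\begin{equation}\label{e.step}
Y_k=\mathrm{cl}\Big(x+\vartheta(\xi_1)+\frac h2\sum_{z\in\CZ}\sigma_{k,z}\tau_{k,z}\psi_z(x,\xi)^2\Big).
\end{equation}

This graph has width $d$. If the writing and reading gates of each round are composed into one gate, it becomes a tree of in-degree $d$. Any evaluation of a writing gate is determined by one entry of $\sigma$, and any evaluation of a reading gate by one entry of $\tau$. An evaluation of the composed gate needs one entry of each. Hence a deterministic algorithm gives a protocol of length $T=2nM$, whose output $\hat\mu$ is a function of the transcript. This is true both for evaluations on the tree and for the accesses of Theorem~\ref{t.bits} on the graph of width $d$.

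Let $H_k(x)$ be the law of $Y_n$ when the chain is started from $Y_k=x$. Once the remaining sources of a round are fixed, the value at the end of the round is an $O(1)$-Lipschitz function of the live variables. So both graphs are $O(1)$-stable as soon as the noise gate and all the maps $H_k$ are $O(1)$-Lipschitz, the latter with respect to $W_1$.

\subsection{Deterministic algorithms}
Take $\CZ=\Gamma_m^d$ and $\vartheta=0$, and let $Y_0$ be uniform on $I$. The noise gate is $\dist(Y_{k-1}+2U,2\BZ)$, where $2U$ is an $\mathcal N(0,1/n)$ variable reduced modulo $2$. As in~\cite{PR}, we linearize in the drift.

\begin{lemma}\label{l.det-lower}
There is a $c_0>0$ such that the following holds if $nh\le c_0$ and $T\le c_0nm^d$. The chain is $O(1)$-stable for all signs, and every protocol of length $T$ has error at least $cnh$ for some signs.
\end{lemma}
\begin{proof}
Let $P$ be the transition operator of the noise gate. One obtains $P^tu$ by extending $u$ to an even $2$-periodic function and convolving with $\mathcal N(0,t/n)$. Thus $P$ preserves integrals over $I$, does not increase Lipschitz constants, and satisfies $\|P^tu\|_\Lip\le\sqrt{n/t}\,\|u\|_\infty$. Write the transition operator of~\eqref{e.step} as $\Id+\CE_k$. This step moves a point by at most $h$, so $\|\CE_ku\|_\infty\le h\|u\|_\Lip$.

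For a $1$-Lipschitz $g$, put $g_k(x)=\int g\id H_k(x)$. Then $g_{k-1}=P(\Id+\CE_k)g_k$, and therefore
\[
g_k=P^{n-k}g+\sum_{l>k}P^{l-k}\CE_lg_l.
\]
The sum has Lipschitz constant at most $2nh\max_{l>k}\|g_l\|_\Lip$. If $nh\le1/4$, backward induction gives
\begin{equation}\label{e.duhamel}
\|g_k\|_\Lip\le2,\qquad\|g_k-P^{n-k}g\|_\Lip\le4nh.
\end{equation}
The first bound proves stability.

Now take $g(x)=-\cos(\pi x)/\pi$. It has integral zero, and $Pg=\lambda g$ with $\lambda=e^{-\pi^2/(2n)}$. By~\eqref{e.duhamel},
\[
\BE g(Y_n)=\sum_{k=1}^n\int_0^1\CE_kg_k\id x=\sum_{k=1}^n\lambda^{n-k}\int_0^1\CE_kg\id x+O(n^2h^2).
\]
Expand $g$ to first order in~\eqref{e.step}. The projection acts only when $x$ is within $h$ of an endpoint, where $g'=O(h)$, so it contributes $O(h^2)$ per round. We obtain
\[
\BE g(Y_n)=\sum_{k,z}a_{k,z}\sigma_{k,z}\tau_{k,z}+O(n^2h^2),\qquad
a_{k,z}=\frac{\lambda^{n-k}h^d}2\int_0^1\sin(\pi x)\psi(x-z_1)^2\id x.
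\]
Here $0\le a_{k,z}\le h^{d+1}=nh/J$ and $\sum_{k,z} a_{k,z}\ge cnh$. For the two pairs of Lemma~\ref{l.protocol}(a), the values of $\BE g(Y_n)$ therefore differ by at least
\[
nh\big(2c-4\sqrt{T/J}-O(nh)\big).
\]
This is at least $cnh$ if $c_0$ is small. The protocol returns the same measure for both pairs, so it errs by at least $cnh/2$ on one of them.
\end{proof}

\subsection{Randomized algorithms}
Let $m$ be divisible by $4$, let $n\le m^2/4$, and let $Y_0$ be uniform on $\Gamma_m$. Take
\[
\CZ=\{z\in\Gamma_m^d:z_1<1-h,\ z_2<1/2\}.
\]
Let $\vartheta$ equal $h/2$, $0$ and $-h$ at the grid points in $(0,\frac12)$, $(\frac12,\frac34)$ and $(\frac34,1)$, respectively. The noise gate is $\mathsf r_m\big(Y_{k-1}+\frac{2h}3(U-\frac12)\big)$, with $U$ uniform on $I$. It fixes every grid point, and it sends any other point to the grid with probability at least $1/2$. The signs are independent and uniform.

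Label the grid points $1,\dots,m$. By~\eqref{e.step}, the chain stays on the grid. In round $k$ it moves from $i>1$ to $i-1$ with probability $\frac14$, and from $i<m$ to $i+1$ with probability $\frac14+\omega_k(i)$, where
\[
\omega_k(i)=\frac1{4q}\sum_{z\in\CZ:\ z_1\text{ has label }i}\sigma_{k,z}\tau_{k,z},\qquad q=\frac{m^{d-1}}2.
\]
Each sum has $q$ terms. The $\omega_k(i)$ are independent and centered, with variance $\eta^2=1/(16q)$, and $\BE e^{\theta\omega_k(i)}\le e^{\theta^2\eta^2/2}$ for all real $\theta$.

This is a random walk in a space-time random environment. Its distribution function evolves as a random average process, whose fluctuations are known to have order $n^{1/4}$~\cite{FF,BRS}. This is the source of the exponent in Theorem~\ref{t.main}(ii). We must show that the walk is stable, and that a short protocol cannot predict these fluctuations.

We regard vectors in $\BR^{m-1}$ as vanishing at $0$ and $m$, and we multiply them coordinatewise. Define operators on $\BR^{m-1}$ by
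\[
Qv(i)=\tfrac14v(i-1)+\tfrac12v(i)+\tfrac14v(i+1),\qquad\nabla v(i)=v(i+1)-v(i).
\]

\begin{lemma}\label{l.heat}
For every standard basis vector $e_i$,
\begin{equation}\label{e.energy}
\sum_{t\ge0}\|\nabla^\top Q^te_i\|^2\le4,\qquad\sum_{t\ge0}\|Q^t\nabla e_i\|^2\le4.
\end{equation}
Moreover $Q^{2t}(i,i)\le(t+1)^{-1/2}$ and $\sum_{t<n}\tr Q^{2t}\ge cm\sqrt n$.
\end{lemma}
\begin{proof}
The matrix $Q$ is symmetric, with eigenvalues $\cos^2(\pi l/(2m))$ for $1\le l<m$. Hence $\sum_tQ^{2t}\preceq(\Id-Q)^{-1}$. Also
\[
\|\nabla^\top v\|^2\le\sum_{j=1}^m(v(j)-v(j-1))^2=4\langle v,(\Id-Q)v\rangle.
\]
These two facts give the first bound in~\eqref{e.energy}. The last display also says that $(\Id-Q)^{-1/2}\nabla$ has operator norm at most $2$, which gives the second.

Comparison with the lazy walk on $\BZ$ gives $Q^{2t}(i,i)\le\binom{4t}{2t}2^{-4t}\le(t+1)^{-1/2}$. Finally, there are at least $m/(4\sqrt n)$ indices $l\le m/(2\sqrt n)$. For $t<n$, each contributes at least $(1-\pi^2/(16n))^{2n}\ge c$ to $\tr Q^{2t}$.
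\end{proof}

\begin{lemma}\label{l.walk-stable}
The chain is $O(1)$-stable with probability at least $1-m^3e^{-m/4}$.
\end{lemma}
\begin{proof}
We first treat starting points on the grid. The probabilities of the moves $i\to i+1$ and $i+1\to i$ sum to at most $1$, so the walk is stochastically monotone. Let $D_k(i)\ge0$ be the difference between the expected final labels when the walk starts at time $k$ from $i+1$ and from $i$. By monotonicity, the $W_1$-distance between the corresponding laws $H_k$ is $hD_k(i)$.

Conditioning on one step gives $D_{k-1}=QD_k+\nabla(\omega_kD_k)$, with $D_n=\mathbf 1$. Hence
\[
D_k(i)=Q^{n-k}\mathbf 1(i)+\sum_{l>k}\big\langle\nabla^\top Q^{l-k-1}e_i,\ \omega_lD_l\big\rangle.
\]
Let $Z_{k,i}$ be the last sum with $D_l$ replaced by $\min\{D_l,2\}$. Since $D_l$ depends only on $\omega_{l+1},\dots,\omega_n$, its terms are martingale differences when read backwards in time. By~\eqref{e.energy}, $\BE e^{\theta Z_{k,i}}\le e^{8\theta^2\eta^2}$, and so
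\[
\BP(Z_{k,i}>1)\le e^{-q/2}\le e^{-m/4}.
\]
Outside an event of probability $m^3e^{-m/4}$, all the $Z_{k,i}$ are at most $1$. As $Q^{n-k}\mathbf 1\le1$, backward induction then shows that $D_k\le2$ for all $k$. Thus every $H_k$ is $2$-Lipschitz on the grid.

Now fix such signs and consider arbitrary starting points. Let
\[
b_k=\sup_{x\in I}W_1\big(H_k(x),H_k([x])\big),
\]
so that $b_n\le h/2$. One round moves any point by at most $2h$. If $x'$ and $x''$ result from one round started at $x$ and at $[x]$, then $|[x']-x''|\le5h$. The point $x''$ lies on the grid, and $x'$ does so with probability at least $1/2$. Hence $b_{k-1}\le b_k/2+10h$, which gives $b_k\le20h$ and
\[
W_1(H_k(x),H_k(y))\le2|x-y|+42h\qquad(x,y\in I).
\]
Finally, let $|x-y|\le h$. The arguments of $\mathsf r_m$ in two rounds started at $x$ and $y$ can be coupled to agree, except with probability at most $3|x-y|/(2h)$. If they agree, we use the same $\xi$ and the rounds end at the same point. Otherwise they end at distance at most $5h$. Therefore $W_1(H_{k-1}(x),H_{k-1}(y))\le78|x-y|$.
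\end{proof}

\begin{lemma}\label{l.ran-lower}
There is a $c_0>0$ such that, if $m\ge1/c_0$ and $T\le c_0nm^d$, every protocol of length $T$ satisfies
\[
\BE W_1(\hat\mu,\mu_\Delta)\ge c\,n^{1/4}m^{-(d+1)/2}.
\]
\end{lemma}
\begin{proof}
Given the signs, let $\rho_k(i)$ be the probability that $Y_k$ has label $i$, and let $\phi_k(i)=\sum_{j\le i}\rho_k(j)-ih$, for $1\le i<m$. Then $\phi_0=0$ and $\rho_k=h\mathbf 1-\nabla^\top\phi_k$. Counting the mass that crosses between $i$ and $i+1$ gives $\phi_k=Q\phi_{k-1}-\omega_k\rho_{k-1}$. Hence
\[
\phi_k=-\sum_{l\le k}Q^{k-l}(\omega_l\rho_{l-1}),\qquad
\rho_k(i)=h+\sum_{l\le k}\langle Q^{k-l}\nabla e_i,\ \omega_l\rho_{l-1}\rangle.
\]

\emph{Step 1: linearization.} The variables $\omega_l(j)\rho_{l-1}(j)$ are centered and pairwise uncorrelated. If $\BE\rho_l(j)^2\le2h^2$ for all $l<k$ and all $j$, then~\eqref{e.energy} gives $\Var\rho_k(i)\le8\eta^2h^2\le h^2$. By induction this bound holds for all $k$. Write $\phi_n=\Phi+\Psi$, where
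\[
\Phi=-h\sum_{k\le n}Q^{n-k}\omega_k,\qquad\Psi=-\sum_{k\le n}Q^{n-k}\big(\omega_k(\rho_{k-1}-h\mathbf 1)\big).
\]
Put $v=\eta^2h^2\sqrt n$. We have $\BE\Phi(i)^2=\eta^2h^2\sum_{t<n}Q^{2t}(i,i)$, so Lemma~\ref{l.heat} gives
\begin{equation}\label{e.sizes}
\BE\Phi(i)^2\le2v,\qquad\sum_i\BE\Phi(i)^2\ge cmv,\qquad\BE\Psi(i)^2\le8\eta^2\,\BE\Phi(i)^2\le16\eta^2v.
\end{equation}

\emph{Step 2: the transcript leaves most of the variance.} Let $R(i)=\Phi(i)-\BE[\Phi(i)\,|\,\Pi]$. Each $\Phi(i)$ is a linear combination of the products $\sigma_{k,z}\tau_{k,z}$. Apply Lemma~\ref{l.protocol}(b) to each of them and sum over $i$:
\[
\sum_i\BE R(i)^2\ge\sum_i\BE\Phi(i)^2-\sum_{k,z}w_{k,z}\beta_{k,z}.
\]
Here $w_{k,z}$ is the sum over $i$ of the squared coefficients of $\sigma_{k,z}\tau_{k,z}$. If $z_1$ has label $j$, then
\[
w_{k,z}=\Big(\frac h{4q}\Big)^2Q^{2(n-k)}(j,j)\le\frac{\eta^2h^2}{q\sqrt{n-k+1}}.
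\]
Let $\epsilon=8(T/J)^{1/4}$, where $J=n(m-1)q$, so that $\sum_{k,z}\beta_{k,z}\le\epsilon nmq$. We use $\beta_{k,z}\le2$ in the rounds with $n-k+1\le\epsilon n$, and the bound on the sum in the others. This gives
\[
\sum_{k,z}w_{k,z}\beta_{k,z}\le\frac{\eta^2h^2}q\Big(4mq\sqrt{\epsilon n}+\frac{\epsilon nmq}{\sqrt{\epsilon n}}\Big)=5\sqrt\epsilon\,mv.
\]
Since $T/J\le4c_0$, it follows from~\eqref{e.sizes} that $h\sum_i\BE R(i)^2\ge cv$ for small $c_0$.

\emph{Step 3: from variance to absolute error.} As $\Phi(i)$ is a Rademacher sum, $\BE R(i)^4\le16\,\BE\Phi(i)^4\le192v^2$. H\"older's inequality gives
\[
h\sum_i\BE R(i)^2\le\Big(h\sum_i\BE|R(i)|\Big)^{2/3}\Big(h\sum_i\BE R(i)^4\Big)^{1/3},
\]
and so $h\sum_i\BE|R(i)|\ge c\sqrt v$. By the conditional Jensen inequality, every function $V$ of $\Pi$ satisfies $\BE|\Phi(i)-V|\ge\frac12\BE|R(i)|$. Between the grid points $i$ and $i+1$ we have $F_{\mu_\Delta}=ih+\phi_n(i)$. Therefore
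\[
\BE W_1(\hat\mu,\mu_\Delta)\ge h\sum_i\Big(\tfrac12\BE|R(i)|-\BE|\Psi(i)|\Big)\ge(c-4\eta)\sqrt v.
\]
Finally, $\eta$ is small when $m$ is large, and $\sqrt v\asymp n^{1/4}m^{-(d+1)/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}(i), (ii) and of Theorem~\ref{t.bits}]
The upper bound in (i) follows from Lemma~\ref{l.det-upper} and $W_1\le1$. The upper bound in (ii) follows from the better of plain Monte Carlo and Lemma~\ref{l.width-upper}, applied with $\lfloor M/2\rfloor$ in place of $M$.

For the lower bounds take $m=4\lceil\Theta M^{1/d}\rceil$, where $\Theta$ is a large constant. Then $T=2nM\le c_0nm^d$. Lemma~\ref{l.normalize} turns the $O(1)$-stable chains of Section~\ref{s.chain} into $2$-stable graphs with at most $N_0n$ vertices, for some $N_0=N_0(d)$. It changes errors by a constant factor.

For deterministic algorithms, choose $n=\min\{\lfloor N/N_0\rfloor,\lfloor c_0m\rfloor\}$. Lemma~\ref{l.det-lower} gives an error of at least $cn/m\asymp\min\{1,NM^{-1/d}\}$.

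For randomized algorithms, choose $n=\min\{\lfloor N/N_0\rfloor,m^2/4\}$. By Lemmas~\ref{l.walk-stable} and~\ref{l.ran-lower}, the stable instances contribute at least
\[
c\,n^{1/4}m^{-(d+1)/2}-m^3e^{-m/4}
\]
to the average error. For large $\Theta$ the second term is at most half of the first. The first has order $M^{-1/2}\min\{1,\sqrt NM^{-1/d}\}^{1/2}$.
\end{proof}

\section{Lower Bound for General Computational Graphs}\label{s.general}
In the previous section the hidden signs were independent, and their effects largely cancelled. We now make nearly all of them push in the same direction. That direction is a secret shared among the gates, in such a way that a few shares reveal nothing and changing one share has little effect. Secret sharing by linear codes is classical~\cite{Massey}, and the same indistinguishability gives lower bounds in property testing~\cite{BHR}. The additional task here is to recover the secret with a small stable graph.

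\subsection{Sharing a bit}
Fix an integer $t\ge2$ and put $r=10t$.

\begin{lemma}\label{l.code}
There are sets $C_0,C_1\subset\{0,1\}^r$ at Hamming distance more than $t$ from each other such that, under the uniform law on either set, any $t$ coordinates are independent fair bits.
\end{lemma}
\begin{proof}
The binary entropy of $1/10$ is less than $1/2$, so a Hamming ball of radius $t$ has fewer than $2^{r/2}$ points. A fixed nonzero vector lies in the kernel of a random $(r/2)\times r$ matrix over $\mathbb F_2$ with probability $2^{-r/2}$. Hence there is such a matrix in which any $t$ columns are linearly independent. Let $C_0$ be its row space. The balls of radius $t$ around its at most $2^{r/2}$ points miss some vector $b$. Take $C_1=b+C_0$.
\end{proof}

Consider the complete $r$-ary tree of height $\ell$. To \emph{share} a bit, place it at the root and work downwards. A node holding the bit $s$ gives its children the coordinates of an independent uniform element of $C_s$.

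Given a set $\Lambda$ of leaves, call a leaf \emph{exposed} if it lies in $\Lambda$. Call an inner node exposed if more than $t$ of its children are. Exposing the root requires $\#\Lambda\ge t^\ell$.

\begin{lemma}\label{l.secret}
If the root is not exposed, then the law of the bits in $\Lambda$ does not depend on the bit at the root.
\end{lemma}
\begin{proof}
We use induction on the height, the case of height $0$ being trivial. Given the bits of the children, their subtrees are independent. By induction, an unexposed child contributes a law that does not depend on its bit. There are at most $t$ exposed children, and their bits are uniform whichever bit the root holds.
\end{proof}

\subsection{A stable decoding graph}
Let $m=m_0t^\ell$ for an integer $m_0\ge1$, and put $h=1/m$ and $A=t^\ell h=1/m_0$. For each $z\in\Gamma_m^d$, independently, draw a fair bit $S_z$ and share it. Let $s_{\lambda,z}$ be the share at the leaf $\lambda$. The graph has the following layers, numbered in this order.
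\begin{enumerate}
\item \emph{Digits.} The sources are $\zeta_{i,j}$, for $1\le i\le d$ and $0\le j\le\ell$. The source $\zeta_{i,0}$ is uniform on $\Gamma_{m_0}$, and the others are uniform on $\Gamma_t$.
\item \emph{Addresses.} Each leaf has its own gates that compute
\[
\xi_i=\mathsf r_{m_0}(\zeta_{i,0})+\sum_{j=1}^\ell At^{1-j}\big(\mathsf r_t(\zeta_{i,j})-\tfrac12\big),\qquad1\le i\le d.
\]
There is one gate for each partial sum, with its value truncated to $I$. All leaves obtain the same $\xi$, which is uniform on $\Gamma_m^d$.
\item \emph{Shares.} The leaf $\lambda$ computes $h\sum_zs_{\lambda,z}\psi_z(\xi)$ from its own copy of $\xi$. This gate is $4$-Lipschitz. No other gate depends on the random bits.
\item \emph{Decoders.} A node at height $j\ge1$ receives the outputs $y\in I^r$ of its children. With $\alpha=t^{j-1}h$, it computes
\[
\max_{b\in C_1}\big(t\alpha-\|y-\alpha b\|_1\big)_+.
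\]
For each $b$ we use the chain of gates $x_i=(x_{i-1}-|y_i-\alpha b_i|)_+$, with the constant $x_0=t\alpha$. We then take binary maxima.
\item \emph{Guards.} The output of the root passes through one gate for each source. If the source $\zeta$ is uniform on $\Gamma_p$, its gate is
\[
y\mapsto\min\big\{y,\ A\,(1-3p\dist(\zeta,\Gamma_p))_+\big\}.
\]
\item \emph{Output.} The terminal gate is $\min\{1,\zeta_{1,0}+y/2\}$.
\end{enumerate}
By Lemma~\ref{l.code} and induction, a node at height $j$ outputs $t^jh$ times its bit for the address $\xi$. The guards do nothing when the sources lie on their grids. Hence
\begin{equation}\label{e.output}
X_\Delta=\zeta_{1,0}+AS_\xi/2.
\end{equation}

\begin{lemma}\label{l.decoder}
For all values of the shares, this graph is $(3t+4)$-stable. It has in-degree at most $d$ and at most $c(t)(20t)^\ell$ vertices.
\end{lemma}
\begin{proof}
There are $r^\ell$ leaves, each with $O(\ell+1)$ gates, and at most $r^\ell$ decoders, each with at most $c(t)$ gates. Since $\ell+1\le2^\ell$, the vertex count follows. The in-degrees and the Lipschitz constants of the gates are read off from the formulas.

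Overwrite the first $k$ vertices, fix any remaining sources, and vary one overwritten value $x_u$. It suffices to show that the output is $(3t+4)$-Lipschitz in $x_u$.

Suppose that $u$ is a gate. Whichever of its vertices are overwritten, a decoder is $1$-Lipschitz in each of its inputs and in each of its internal values, because a maximum of $1$-Lipschitz functions is $1$-Lipschitz. The value $x_u$ reaches only one input of each decoder above it. It passes through at most one share gate, and all other gates on the way are $1$-Lipschitz in the relevant argument. So the output is $4$-Lipschitz in $x_u$.

Suppose that $u$ is a source with grid $\Gamma_p$. If its guard is overwritten, then so are all address gates, and $x_u$ can enter only through the terminal gate. Otherwise there are two cases. Where $\dist(x_u,\Gamma_p)\ge1/(3p)$, its guard and all later guards return $0$. On each remaining interval $\mathsf r_p(x_u)$ is constant, so $x_u$ enters only through its guard and the terminal gate. The guard has Lipschitz constant $3pA\le3t$ in $x_u$. The output is continuous in $x_u$, and is therefore $(3t+1)$-Lipschitz on all of $I$.
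\end{proof}

\begin{lemma}\label{l.gen-lower}
If $m^d\ge2\cdot10^\ell M$, then every deterministic algorithm has average error at least $c\sqrt{Ah^d}$.
\end{lemma}
\begin{proof}
An evaluation of a share gate is determined by one bit $s_{\lambda,z}$, which we reveal to the algorithm. At most $r^\ell M$ bits are revealed. So the root is exposed for at most $10^\ell M\le m^d/2$ addresses $z$.

Conditioning on the transcript means conditioning on the values of a fixed set of shares. Different addresses are independent. By Lemma~\ref{l.secret}, the secrets $S_z$ at the unexposed addresses therefore remain independent fair bits, independent of the other secrets.

Let $\gamma\in\Gamma_{m_0}$ and $x\in[\gamma,\gamma+A/2)$. By~\eqref{e.output},
\[
F_{\mu_\Delta}(x)=\BP(\zeta_{1,0}\le\gamma)-h^d\sum_{z:\ |z_1-\gamma|<A/2}S_z.
\]
The sum has $Am^d$ terms. Let $n_\gamma$ of them be unexposed, so that $\sum_\gamma n_\gamma\ge m^d/2$. A sum of $n_\gamma$ independent fair bits has mean distance at least $c\sqrt{n_\gamma}$ from any constant. Hence the conditional expected error is at least
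\[
cAh^d\sum_\gamma\sqrt{n_\gamma}\ge cAh^d\,\frac{\sum_\gamma n_\gamma}{\sqrt{Am^d}}\ge c'\sqrt{Ah^d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}(iii)]
The upper bound follows from the better of Lemma~\ref{l.gen-upper} and plain Monte Carlo.

For the lower bound we may assume that $N\le N_0M^{1/d}$, since $\CG_d(N)$ grows with $N$. Choose $t$ so large that $20\le(20t)^{\varepsilon/2}$. By Lemmas~\ref{l.decoder} and~\ref{l.normalize}, the decoding graph can be made $2$-stable with at most $c_1(20t)^\ell$ vertices, where $c_1=c_1(\varepsilon)\ge1$. This costs a factor $c(\varepsilon)$ in the error.

If $N<c_1$, the claim follows from part (ii). Otherwise let $\ell$ be the largest integer with $c_1(20t)^\ell\le N$. Then
\[
20^\ell\le N^{\varepsilon/2},\qquad c(\varepsilon)N^{1-\varepsilon/2}\le t^\ell\le N.
\]
Let $m$ be the least multiple of $t^\ell$ with $m^d\ge2\cdot10^\ell M$. Then
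\[
m\le t^\ell+(2\cdot10^\ell M)^{1/d}\le c\,(N^{\varepsilon/2}M)^{1/d}.
\]
Hence $Ah^d=t^\ell m^{-d-1}\ge c(\varepsilon)N^{1-2\varepsilon}M^{-1-1/d}$, and Lemma~\ref{l.gen-lower} completes the proof.
\end{proof}

\section{Discussion}\label{s.disc}
Our results concern the worst case over Lipschitz gates, which is the regularity assumed in~\cite{ESS}. They do not exclude a deterministic advantage for smooth gates or for a fixed set of arithmetic operations. They show that any general guarantee of such an advantage, measured in gate evaluations, must use more than Lipschitz continuity and stability. Restricting the values to $[0,1]$ only strengthens the lower bounds, whereas the upper bounds use it.

For the design of algorithms, Section~\ref{s.upper} suggests two changes to deterministic propagation. The first is to represent each cell by random points drawn from it, so that the compression errors form a martingale. The second is to take the fine scales of the output from a Monte Carlo run of comparable cost. On binary trees these changes reduce the error from $NM^{-1/2}$ to $N^{1/4}M^{-3/4}$, and Theorem~\ref{t.main} shows that only constants remain to be gained.

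\subsection{Future work}
Part (iii) of Theorem~\ref{t.main} determines the exponent of $N$ but leaves a factor $N^{o(1)}$. The loss comes from concatenating codes of fixed length, and we do not know whether it can be removed.

On graphs of unbounded width, Lemmas~\ref{l.det-upper} and~\ref{l.gen-upper} control the number of gate evaluations but not the running time. It remains open whether Monte Carlo can be beaten there in time close to $NM$. It would also be useful to find the minimax rates for smoother gates, and for unbounded variables under moment conditions.

\end{document}
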